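# How Much Symmetry Does Differentially Private ReLU Regression Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ReLU regression under Differential Privacy (DP) when the features are symmetric only to finite order. For symmetric sub-Gaussian features, the known cost of privacy is $\tilde\Theta(r^2)$, where $r=d/(N\varepsilon)$, $d$ is the dimension and $N$ is the sample size. We assume only that the odd moments of the features vanish up to order $k\ge3$. For constant signal and noise levels and $N=\tilde\Omega(d/\varepsilon)$, we show that the minimax excess population risk is
$$\tilde\Theta\Big(\frac dN+r^2+\frac{r^{3/2}}{k^{1/4}}\Big)$$
under both pure and approximate DP. Thus a vanishing third moment already improves the privacy exponent from $1$ to $3/2$, and no fixed number of further odd moments improves it again. We also determine the dependence on the skewness and on the tail exponent. For tails heavier than exponential, the privacy exponent stays at $3/2$ even when all odd moments vanish. A pure DP estimator attains these rates without knowing $k$, and a one-pass GLMtron algorithm attains the displayed rate when $\varepsilon\le\sqrt{d/N}$.

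## 1 Introduction

Differential Privacy (Dwork et al., 2006) limits what a trained model can reveal about any one record. Its statistical price is well understood for many convex problems. For non-convex models, sharp results usually rest on assumptions inherited from non-private analyses, and it is seldom clear how the price depends on them.

ReLU regression is a basic example. We observe $N$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where
$$y=f_{w_*}(x)+z,\qquad f_w(x)=\operatorname{ReLU}(x^\top w),$$
and $z$ is centered noise. The goal is a private predictor $f$ with small excess population risk $\mathcal L(f)-\mathcal L(f_{w_*})$, where $\mathcal L(f)=\frac12\mathbb E(f(x)-y)^2$.

Ding et al. (2025) obtain excess risk $\tilde O(d/N+r^2)$ for well-conditioned sub-Gaussian features, with a matching lower bound on the privacy term. They assume that certain second and fourth moments of $x$, restricted to any intersection of two homogeneous halfspaces, are unchanged by $x\mapsto-x$. This is an infinite family of constraints, and it holds when $x$ and $-x$ have the same law.

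A sub-Gaussian law is symmetric exactly when all its odd moments vanish. So it is natural to ask: *what does privacy cost when only the first few odd moments vanish?* The table gives the answer for sub-Gaussian features with unit signal and noise, up to logarithms. The non-private term is $d/N$ in every row, so the differences appear only under privacy.

| Condition on the features | Cost of privacy |
|---|---|
| Symmetric (Ding et al., 2025) | $r^2$ |
| Odd moments vanish up to order $k\ge3$ | $r^2+k^{-1/4}r^{3/2}$ |
| Skewness at most $\alpha\le1/32$ | $r^{3/2}+\alpha r$ |

Our contributions are the following.

**1)** We prove that finite-order symmetry forces the risk to grow at least cubically around $w_*$, with a coefficient that is sharp in $k$ up to logarithms. No density or margin condition is needed. This leads to a one-pass algorithm, DP-LGLMtron, which is nearly optimal for $\varepsilon\le\sqrt{d/N}$.

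**2)** To cover all $\varepsilon\le1$, we give a pure DP estimator, DP-Tournament. It adapts to the order of symmetry and to the skewness. It takes exponential time.

**3)** We prove matching lower bounds, which hold even for improper learners that know the feature distribution. The hard distributions come from weighted Markov–Bernstein inequalities. They show that the value of higher-order symmetry changes abruptly at exponential tails.

## 2 Related Work

**Private Convex Optimization.** Private linear regression with sub-Gaussian features has privacy cost $\tilde\Theta(r^2)$ without any symmetry (Cai et al., 2021; Varshney et al., 2022). For general features, Chen et al. (2025) show that the cost is not determined by the covariance. Our hard distributions are isotropic and light-tailed, so their difficulty comes from the activation.

Asi et al. (2021) show that growth of order $\theta$ gives privacy exponent $\theta/(\theta-1)$ in convex optimization. The passage from cubic growth to the exponent $3/2$ is theirs. Our contribution is to identify the growth that finite-order symmetry produces, to prove the resulting exponent unavoidable for ReLU regression, and to combine it with the non-private term $d/N$. Their bound would give $(d/N)^{3/4}$ for that term.

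**Private ReLU Regression.** Shen et al. (2023) privately minimize the convex surrogate behind GLMtron (Kakade et al., 2011). Without a growth condition, this approach gives a privacy term that is at best linear in $r$. The closest works are Ding et al. (2024, 2025), whose faster rates use symmetry.

**Distributional Assumptions for a Single Neuron.** Non-private analyses commonly assume symmetry (Ge et al., 2019; Wu et al., 2023), a density lower bound (Yehudai and Shamir, 2020), or a margin condition (Wang et al., 2023). A recent preprint (arXiv:2612.11027) uses small skewness in an analysis of non-private SGD. Replacing a distributional assumption by finitely many moment conditions is also central to testable learning (Gollakota et al., 2023). We know of no earlier minimax rates for ReLU regression under finite-order symmetry.

## 3 Preliminaries

**Notations.** We write $H=\mathbb E[xx^\top]$ and $\|v\|_H^2=v^\top Hv$. The map $\operatorname{clip}_\tau$ projects a real number onto $[-\tau,\tau]$, and $\Pi_{\mathcal W}$ is Euclidean projection onto $\mathcal W$. We measure error by
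$$\mathcal R(f)=\mathbb E(f(x)-f_{w_*}(x))^2=2\big(\mathcal L(f)-\mathcal L(f_{w_*})\big),\qquad \mathcal R(w)=\mathcal R(f_w).$$
Throughout, $d\ge2$, $0<\varepsilon\le1$ and $r=d/(N\varepsilon)\le1$.

**Definition 1 (Differential Privacy).** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(D)\in E)\le e^\varepsilon\mathbb P(M(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one record. It is $\varepsilon$-DP, or pure DP, if $\delta=0$.

The next three assumptions are always in force, and their parameters are known.

**Assumption 1 (Well-specified Model).** For some $B,\sigma>0$, we have $\|w_*\|_H\le B$ and $\mathbb E[e^{sz}\mid x]\le e^{s^2\sigma^2/2}$ for all real $s$.

**Assumption 2 (Covariance).** $I\preceq H\preceq\kappa I$.

**Assumption 3 (Tail).** For constants $a\ge1/2$ and $K$, we have $\|x^\top v\|_{L_q}\le Kq^a\|v\|_H$ for all $v$ and all $q\ge2$.

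The exponent $a$ plays the same role as in the tail condition of Ding et al. (2025). Sub-Gaussian features have $a=1/2$ and sub-exponential features have $a=1$.

**Definition 2 (Finite-order Symmetry).** The features are *$k$-symmetric* if $\mathbb EP(x)=0$ for every odd polynomial $P$ of degree at most $k$. Their *skewness* is $\sup_{\|v\|_H=1}|\mathbb E(x^\top v)^3|$.

Constants $c,C>0$ depend only on $a$ and $K$ and may change between lines. Put
$$L=4\log\big(2N\kappa(1+B/\sigma)\big),\qquad\lambda=eKL^a.$$
The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $L$. We have $L\ge5$, and
$$\mathbb P(|x^\top v|>\lambda\|v\|_H)\le e^{-L},\qquad \kappa e^{-L/2}\le N^{-2},\qquad\kappa B^2e^{-L/2}\le\sigma^2N^{-2},\tag{1}$$
where the first bound is Markov's inequality with $q=L$. Our rates are expressed through
$$\beta=\frac{B}{k^{\max\{1-a,0\}}},\qquad\Psi_\beta(r)=\sigma^2r^2+\beta^{1/2}(\sigma r)^{3/2}+\beta^2r^3 .$$

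Symmetry enters our upper bounds only through the following lemma.

**Lemma 1 (Cubic Growth).** *Let $w\in\mathbb R^d$ and $\rho=\|w-w_*\|_H$.*

*(a) If the features are $k$-symmetric with $k\ge3$, then*
$$\psi(\rho):=\rho^2\min\{1,\rho/\beta\}\le CL^a\big(\mathcal R(w)+\rho^2e^{-L}\big).$$

*(b) If the skewness is at most $\alpha\le1/32$ and $\rho\ge64\alpha B$, the same holds with $\beta=B$.*

**Remark 1.** For symmetric features, the identity $t=\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)$ gives $\mathcal R(w)\ge\rho^2/4$. Under finite-order symmetry, quadratic growth survives down to distance $\beta$. Below that distance, most of the difference between $w$ and $w_*$ can lie where both neurons are inactive. The moment conditions force a fraction of about $\rho/\beta$ to remain visible.

## 4 DP-LGLMtron Algorithm

Our first algorithm is a localized GLMtron. It keeps a ball that contains $w_*$ and repeatedly halves the radius. The clipping threshold shrinks with the radius, in the spirit of Varshney et al. (2022). Inside each ball we run the phased method of Feldman et al. (2020), and we boost its confidence by a majority rule (see Hsu and Sabato, 2016).

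For $0<\delta<1$ and a large enough constant $C_0$, set
$$\chi=\frac{2\sqrt{\log(1/\delta)+\varepsilon}}{\varepsilon},\qquad\bar r=\sqrt{\frac dN}+\frac{\chi d}N,\qquad\Gamma=C_0\kappa L^{3a+3},\qquad R_x=\lambda\sqrt{\kappa d}.$$
Split the data into consecutive blocks of size $n=\lfloor N/(10L^3)\rfloor$.

> **Algorithm 1: DP-LGLMtron**
>
> 1. Set $w^\circ=0$, $\rho=B$ and $\rho_\star=\Gamma(\sigma\bar r+\sqrt{\beta\sigma\bar r}+\beta\bar r)$.
> 2. While $\rho>\rho_\star$:
>    - Run Algorithm 2 with input $(w^\circ,\rho)$, $\lceil8L\rceil$ times.
>    - Replace $w^\circ$ by an output that is within Euclidean distance $\rho/3$ of more than half the outputs, if there is one.
>    - Halve $\rho$.
> 3. Return the output $\hat w$ of one more run of Algorithm 2 with input $(w^\circ,\rho)$.

> **Algorithm 2: Phased-GLMtron$(w^\circ,\rho)$**
>
> 1. Set $\mathcal W=\{w:\|w-w^\circ\|_2\le\rho,\ \|w\|_2\le B\}$ and $w_0=w^\circ$.
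> 2. Set $\tau=2\lambda\sqrt\kappa\rho+\sigma\sqrt{2L}$, $G=\tau R_x$ and $\eta=\frac\rho G\min\{\frac1{\sqrt n},\frac1{\chi\sqrt d}\}$.
> 3. For $j=1,\dots,J=\lceil\log_2N\rceil$, with $\eta_j=2^{-j}\eta$:
>    - Start at $w_{j-1}$. For each $(x,y)$ in the next unused block, update $w\leftarrow\Pi_{\mathcal W}(w-\eta_jg(w;x,y))$, where $g(w;x,y)=\operatorname{clip}_\tau(f_w(x)-y)\,x\,\mathbf 1[\|x\|_2\le R_x]$.
>    - Let $\bar w_j$ be the average of the $n$ points at which $g$ was evaluated.
>    - Set $w_j=\Pi_{\mathcal W}(\bar w_j+2\eta_jG\chi\,\xi_j)$, where $\xi_j\sim\mathcal N(0,I)$.
> 4. Return $w_J$.

**Theorem 2 (Privacy Guarantee).** *DP-LGLMtron is $(\varepsilon,\delta)$-DP and evaluates at most $N$ gradients.*

**Theorem 3 (Utility Guarantee).** *If the features are $k$-symmetric with $k\ge3$, and $\Gamma\bar r\le1$, then*
$$\mathbb E\,\mathcal R(\hat w)=\tilde O\big(\kappa^3\,\Psi_\beta(\bar r)\big).$$

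**Remark 2.** Suppose $\varepsilon\le\sqrt{d/N}$ and $N^{-C}\le\delta\le1/N$. Then $\bar r=\tilde O(r)$. If also $\kappa=O(1)$ and $\sigma\ge\beta r$, Theorem 9 shows that this bound is nearly optimal whenever it is below the trivial bound $B^2$.

## 5 Adaptive DP-Tournament

DP-LGLMtron needs to know $k$, and for larger $\varepsilon$ its bound contains $(d/N)^{3/4}$ in place of $d/N$. We remove both limitations by comparing candidates in pairs.

The design draws on estimation by testing (Birgé, 2006), private hypothesis selection (Bun et al., 2019) and clipped likelihood ratios (Canonne et al., 2019). Each comparison is made at every clipping level and is divided by its own sensitivity. Nearby candidates are therefore compared at a small privacy cost.

Let $\mathcal V$ be a $\zeta$-net of $\{\|w\|_2\le B\}$, with $\zeta=\sigma/(\lambda\sqrt\kappa N)$ and $|\mathcal V|\le(1+2B/\zeta)^d$. Let $\mathcal T$ consist of the numbers $2^j\sigma/N$, $j\ge0$, up to and including the first that is at least $2\lambda\sqrt\kappa B$. Set
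$$\bar\sigma=2\sigma\sqrt L,\qquad\Lambda=L+\log(|\mathcal V|^2|\mathcal T|)\le CdL.$$

> **Algorithm 3: DP-Tournament**
>
> 1. For $w,w'\in\mathcal V$ and $\tau\in\mathcal T$, put $h_i=\operatorname{clip}_\tau(f_w(x_i)-f_{w'}(x_i))$ and
> $$Z(w,w',\tau)=\sum_{i=1}^N\Big[h_i\operatorname{clip}_{\tau+\bar\sigma}(f_w(x_i)-y_i)-\tfrac12h_i^2\Big].$$
> 2. Compute
> $$S(w)=\max_{w',\tau}\frac{\max\{Z(w,w',\tau)-6\sigma^2\Lambda,\,0\}}{3\tau(\tau+\bar\sigma)}.$$
> 3. Return $\hat w\in\mathcal V$ with probability proportional to $e^{-\varepsilon S(\hat w)/2}$.

**Theorem 4 (Privacy Guarantee).** *DP-Tournament is $\varepsilon$-DP.*

**Theorem 5 (Utility Guarantee).** *Suppose $N\ge CL^{3a+1}d/\varepsilon$ for a large enough $C$.*

*(a) If the features are $k$-symmetric with $k\ge3$, then*
$$\mathbb E\,\mathcal R(\hat w)=\tilde O\Big(\frac{\sigma^2d}N+\Psi_\beta(r)\Big),\tag{2}$$
$$\mathbb E\|\hat w-w_*\|_H^2=\tilde O\Big(\frac{\sigma^2d}N+\sigma^2r^2+\Big(\frac{\beta\sigma^2d}N\Big)^{2/3}+\beta\sigma r+\beta^2r^2\Big).\tag{3}$$

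*(b) If the skewness is at most $\alpha\le1/32$, then*
$$\mathbb E\,\mathcal R(\hat w)=\tilde O\Big(\frac{\sigma^2d}N+\Psi_B(r)+\alpha B\sigma r+\alpha^2B^2r\Big).\tag{4}$$

The proof combines Lemma 1 with the following inequality, which uses no symmetry.

**Lemma 6.** *With probability at least $1-5Ne^{-L}$, the output and its error $\rho=\|\hat w-w_*\|_H$ satisfy*
$$\mathcal R(\hat w)\le CL^{2a+1}\Big(\frac{\sigma^2d}N+r\rho(\sigma+\rho)\Big).$$

## 6 Lower Bound

We now show that (2)–(4) are tight. The idea is to place almost all the variance of $d-1$ coordinates just on the inactive side of the neuron. Because this mass is close to the boundary, a small amount of mass elsewhere can cancel its odd moments.

Let $p\in(0,1]$ and $\gamma\in(0,1/2]$. Take a probability measure $\mu$ on $\mathbb R$ such that
$$\mu(\{-\gamma\})\ge1-p,\qquad\mu(\{0\})\ge\frac p2,\qquad\int t^2d\mu\le\frac12,\qquad\int e^{|t|^{1/a}}d\mu\le4.\tag{5}$$
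Let $\bar t$ be its mean, and put $\theta^2=2-\int t^2d\mu-\bar t^{\,2}\in[1,2]$. Draw $x=(t,x')\in\mathbb R\times\mathbb R^{d-1}$ from one of two equally likely branches:

- **First branch:** $t\sim\mu$ and $x'\sim\mathcal N(0,2I)$, independently.
- **Second branch:** $t=-\bar t\pm\theta$ with a uniform sign, and $x'=0$.

We call this law a *$(p,\gamma)$-design*. It is centered and has $H=I$. Since $a\ge1/2$, it satisfies Assumption 3 with a constant $K_0$ that depends only on $a$.

Let $\omega_k=k^{1-a}$ if $a<1$, let $\omega_k=\log(k+1)$ if $a=1$, and let $\omega_k=1$ if $a>1$.

**Lemma 7.** *Let $p\in(0,1]$.*

*(a) For each $k\ge3$ there is a $k$-symmetric $(p,\gamma)$-design with $\gamma=cp/\omega_k$. If $a>1$, one design works for all $k$.*

*(b) For each $\alpha\in(0,1]$ there is a $(p,\alpha/7)$-design with skewness at most $\alpha$.*

**Lemma 8.** *Fix a $(p,\gamma)$-design and independent noise $z\sim\mathcal N(0,\sigma^2)$. Let $0<\rho\le B/2$. If $p<1$, assume also that $\rho\le B\gamma/(6\sqrt{\log(e/p)})$. Suppose that one of the following holds for a small enough constant $c_1$:*

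1. *$\rho\le c_1\sigma\sqrt{d/(Np)}$;*
2. *$\rho\le c_1\sigma r/p$ and $\delta\le1/N$;*
3. *$p\le c_1r$ and $\delta=0$.*

*Then, over the parameters $w_*=(B/2,v)$ with $\|v\|_2\le\rho$, every $(\varepsilon,\delta)$-DP estimator $\hat w$ and every $(\varepsilon,\delta)$-DP predictor $\hat f$ satisfy*
$$\sup_v\mathbb E\|\hat w-w_*\|_2^2\ge c\rho^2,\qquad\sup_v\mathbb E\,\mathcal R(\hat f)\ge cp\rho^2.$$

**Remark 3.** For $k=3$ the cancellation is explicit. A unit mass at $-\gamma$ is balanced by mass $(4\gamma-\gamma^3)/3$ at $1$ and mass $(\gamma-\gamma^3)/6$ at $-2$. So, with $B=\sigma=1$, a perturbation of size $\rho\approx\gamma$ affects only a fraction $p\approx\gamma$ of the labels. Privacy hides it when $\rho\approx r/p$. This gives $p\approx\rho\approx\sqrt r$ and risk $p\rho^2\approx r^{3/2}$.

**Theorem 9.** *Let $K\ge K_0$, and let $U$ be the expression inside $\tilde O$ in (2), (3) or (4). Every $\varepsilon$-DP algorithm has corresponding expected error*
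$$\tilde\Omega\big(\min\{B^2,U\}\big)$$
*on some distribution in the corresponding class, with centered isotropic features and Gaussian noise. For $(\varepsilon,\delta)$-DP algorithms with $\delta\le1/N$, the same holds after deleting from $U$ the terms that do not contain $\sigma$. When $a=1$, replace $\beta$ by $B/\log(k+1)$.*

**Remark 4.** The estimator $\hat w=0$ has error at most $B^2$. Hence, for the sample sizes in Theorem 5, we obtain the pure DP minimax rates up to logarithms. The same rates hold under approximate DP when $\sigma\ge\beta r$ in (2) and (3), and when $\sigma\ge B\max\{r,\alpha\}$ in (4), because the deleted terms are then dominated.

**Remark 5.** Take $B=\sigma=1$ and ignore logarithms.

- For $a<1$, the privacy term falls to $r^2$ exactly when $k\gtrsim(N\varepsilon/d)^{1/(1-a)}$. Sub-Gaussian features need $k\gtrsim(N\varepsilon/d)^2$.
- For $a>1$, the privacy term is $r^{3/2}$ even if every odd moment vanishes.
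- For fixed $k$, privacy becomes free at $N\approx d/\varepsilon^3$. Under full symmetry this happens at $N\approx d/\varepsilon^2$.
- For fixed $k$, the squared parameter error is $(d/N)^{2/3}+r$. So prediction and estimation, which are equivalent under symmetry, have different rates.

## 7 Conclusion

We determined how the cost of privacy in ReLU regression depends on the order of symmetry, the skewness and the tails of the features. Every fixed order $k\ge3$ gives the privacy exponent $3/2$.

Two cases remain open. Our efficient algorithm is not shown to be optimal for $\varepsilon>\sqrt{d/N}$. Also, our approximate DP bounds need not match at noise levels below those in Remark 4.

# Supplementary Material

## A Cubic Growth

**Proof of Lemma 1.** Assume $\rho>0$, and put $u=x^\top(w-w_*)$ and $s=x^\top(w+w_*)/2$. Then
$$|f_w(x)-f_{w_*}(x)|=\min\{|u|,\operatorname{ReLU}(s+|u|/2)\}.$$
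Let $\tilde{\mathbb P}$ be the probability measure with density $u^2/\rho^2$ with respect to the law of $x$, and let $p=\tilde{\mathbb P}(s\ge-|u|/4)$. The display gives
$$\mathcal R(w)\ge p\rho^2/16.\tag{6}$$
So we may assume $p<1/4$. Since $\tilde{\mathbb P}(|u|\le\rho/2)\le1/4$, we have
$$\tilde{\mathbb P}(s<-\rho/8)\ge1/2,\qquad\tilde{\mathbb P}(s\ge0)\le p.\tag{7}$$

*A monotone odd polynomial.* For odd $m$, let $T_m$ be the Chebyshev polynomial of degree $m$, and define
$$Q(t)=\int_0^t\frac{T_m(v)^2}{mv^2}\,dv.$$
This is an odd, nondecreasing polynomial of degree $2m-1$. We use three bounds on $T_m$.

- On $[0,1]$, $|T_m(v)|=|\sin(m\arcsin v)|\le\min\{1,mv\}$. Hence $Q(1)\le2$.
- On $[0,1/m]$, $mv\le m\arcsin v\le\pi/2$. Hence $|T_m(v)|\ge2mv/\pi$.
- On $[1,\infty)$, $0\le T_m(v)\le2^{m-1}v^m$.

With $q=2m+L$, these give
$$\tfrac25\min\{1,mt\}\le Q(t)\le2+(2t)^q\qquad(t\ge0).\tag{8}$$

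Set $M=2eK(2q)^a(B+\rho)$. Since $\|(w+w_*)/2\|_H\le B+\rho/2$, Cauchy–Schwarz and Assumption 3 give
$$\tilde{\mathbb E}(2|s|/M)^q\le\rho^{-2}\|u\|_{L_4}^2\big(2\|s\|_{L_{2q}}/M\big)^q\le Ce^{-L}.$$
Together with (7) and (8), this yields
$$\tilde{\mathbb E}[Q(s/M);\,s\ge0]\le2p+Ce^{-L},\qquad\tilde{\mathbb E}[-Q(s/M);\,s<0]\ge\frac12Q\Big(\frac\rho{8M}\Big).\tag{9}$$

*Part (a).* If $2m+1\le k$, then $u^2Q(s/M)$ is an odd polynomial in $x$ of degree at most $k$. The two expectations in (9) are therefore equal, and
$$2p+Ce^{-L}\ge\frac15\min\Big\{1,\frac{m\rho}{8M}\Big\}.$$
For $a\ge1$, take $m=1$. For $a<1$, take the largest odd $m$ with $2m+1\le k$, so that $m\ge k/6$. In both cases, $q\le3mL$ gives $m/q^a\ge cL^{-a}B/\beta$. Since $B/\beta\ge1$,
$$2p+Ce^{-L}\ge cL^{-a}\min\Big\{1,\frac B\beta\cdot\frac\rho{B+\rho}\Big\}\ge\frac c2L^{-a}\min\Big\{1,\frac\rho\beta\Big\}.$$
Now apply (6).

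*Part (b).* Take $m=1$, so that $Q(t)=t$. The norm of a symmetric trilinear form on a Hilbert space equals its supremum on the diagonal (Banach, 1938). Therefore
$$|\tilde{\mathbb E}s|=\rho^{-2}|\mathbb E[u^2s]|\le\alpha(B+\rho/2)\le\rho/32.$$
Then (9) gives $2p+Ce^{-L}\ge\rho/(32M)$, and we conclude as in part (a). ∎

## B DP-LGLMtron

### B.1 Privacy Guarantee

Since $\rho_\star\ge\sigma/\sqrt N$, the loop has at most $L$ rounds. Also $J\le L$. Hence at most $10L^3$ blocks are used, on a schedule that does not depend on the data.

For each $(x,y)$, the map $g(\cdot;x,y)$ is the gradient of
$$w\mapsto\mathbf 1[\|x\|_2\le R_x]\int_0^{x^\top w}\operatorname{clip}_\tau(\operatorname{ReLU}(t)-y)\,dt.\tag{10}$$
This function is convex, $G$-Lipschitz and $R_x^2$-smooth. Moreover, $\eta R_x^2\le\rho R_x/(\tau\chi\sqrt d)\le1$. So every projected gradient step is nonexpansive.

Neighboring datasets differ in at most one used block. Condition on all noisy iterates produced before that block. The differing record moves the iterate by at most $2\eta_jG$, and later steps do not increase this distance. Thus $\bar w_j$ has sensitivity at most $2\eta_jG$.

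Releasing $w_j$ is therefore $\frac1{2\chi^2}$-zero-concentrated DP. By Bun and Steinke (2016), it is $(\varepsilon',\delta)$-DP with
$$\varepsilon'=\frac1{2\chi^2}+\frac{\sqrt{2\log(1/\delta)}}{\chi}\le\frac\varepsilon8+\frac\varepsilon{\sqrt2}\le\varepsilon.$$
Everything afterwards is post-processing of $w_j$ using records common to both datasets. This proves Theorem 2. ∎

### B.2 Utility Guarantee

The condition $\Gamma\bar r\le1$ implies $N\ge\Gamma^2$, and hence $n\ge N/(20L^3)$.

**One run.** Suppose $\|w^\circ-w_*\|_2\le\rho$, so that $w_*\in\mathcal W$. Let $F$ be the expectation of (10), and put $\bar w_0=w_*$. Each block is independent of the past, so the standard bound for projected SGD gives
$$\mathbb E[F(\bar w_j)-F(\bar w_{j-1})]\le\frac{\mathbb E\|w_{j-1}-\bar w_{j-1}\|_2^2}{2\eta_jn}+\frac{\eta_jG^2}2.$$
The numerator is at most $\rho^2$ for $j=1$ and at most $16\eta_j^2G^2\chi^2d$ for $j\ge2$. Also,
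$$\mathbb E[F(w_J)-F(\bar w_J)]\le2\eta_JG^2\chi\sqrt d\le2G\rho/N.$$
Summing, and using $G\le C\kappa L^{2a}\sqrt d(\sigma+\rho)$, we get
$$\mathbb E[F(w_J)-F(w_*)]\le CG\rho\Big(\frac1{\sqrt n}+\frac{\chi\sqrt d}n\Big)\le C\kappa L^{2a+3}\bar r\rho(\sigma+\rho).$$

Let $F_0$ be defined like $F$, without the indicator and the clipping. ReLU is nondecreasing and $1$-Lipschitz, so
$$F_0(w)-F_0(w_*)=\mathbb E\int_{x^\top w_*}^{x^\top w}(\operatorname{ReLU}(t)-f_{w_*}(x))\,dt\ge\tfrac12\mathcal R(w).$$

Minkowski's inequality gives $(\mathbb E\|x\|_2^L)^{1/L}\le KL^a\sqrt{\kappa d}$, so $\mathbb P(\|x\|_2>R_x)\le e^{-L}$. For fixed $w\in\mathcal W$, (1) and Assumption 1 give $\mathbb P(|f_w(x)-y|>\tau)\le3e^{-L}$. By Hölder's inequality, for every unit vector $v$,
$$|v^\top(\nabla F(w)-\nabla F_0(w))|\le\|f_w(x)-y\|_{L_4}\|x^\top v\|_{L_4}\cdot2e^{-L/2}\le C(\sigma+\rho)/N.$$
So the increments of $F$ and $F_0$ on $\mathcal W$ differ by at most $C\rho(\sigma+\rho)/N$.

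We combine these bounds with Lemma 1, using $\|w_J-w_*\|_2\le\|w_J-w_*\|_H\le2\sqrt\kappa\rho$. For $C_0$ large enough,
$$\max\big\{\mathbb E\,\mathcal R(w_J),\ \mathbb E\,\psi(\|w_J-w_*\|_2)\big\}\le\frac\Gamma{1728}\,\bar r\rho(\sigma+\rho).\tag{11}$$

**Localization.** If $\rho>\rho_\star$, the definition of $\rho_\star$ and the condition $\Gamma\bar r\le1$ give $\psi(\rho)\ge\Gamma\bar r\rho\max\{\sigma,\rho\}$. Also $\psi(\rho/6)\ge\psi(\rho)/216$. By (11) and Markov's inequality, each run lands within $\rho/6$ of $w_*$ with probability at least $3/4$.

By Hoeffding's inequality, more than half the runs do so, except with probability $e^{-L}$. In that case an eligible output exists. Every eligible output is within $\rho/3$ of a successful one, and hence within $\rho/2$ of $w_*$.

The final ball therefore contains $w_*$, except with probability $Le^{-L}$. The risk never exceeds $4\kappa B^2$, so (11) and (1) give
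$$\mathbb E\,\mathcal R(\hat w)\le\Gamma\bar r\rho_\star(\sigma+\rho_\star)+C\sigma^2/N^2\le C\Gamma^3\Psi_\beta(\bar r).$$
The last step uses $\bar r\le1$ and
$$\beta\sigma\bar r^2=\big(\beta^{1/2}(\sigma\bar r)^{3/2}\big)^{2/3}\big(\beta^2\bar r^3\big)^{1/3}\le\Psi_\beta(\bar r).$$
This proves Theorem 3. ∎

## C DP-Tournament

### C.1 Privacy Guarantee

Each summand of $Z(w,w',\tau)$ lies between $-\frac32\tau(\tau+\bar\sigma)$ and $\tau(\tau+\bar\sigma)$. Replacing one record therefore changes each score $S(w)$ by at most $1$. Step 3 is the exponential mechanism (McSherry and Talwar, 2007), so it is $\varepsilon$-DP. This proves Theorem 4. ∎

### C.2 Utility Guarantee

**Proof of Lemma 6.** Choose $w_0\in\mathcal V$ with $\|w_0-w_*\|_H\le\sigma/(\lambda N)$. Put
$$e_i=f_{w_0}(x_i)-f_{w_*}(x_i),\qquad\tilde z_i=y_i-f_{w_0}(x_i)=z_i-e_i.$$
Except with probability $3Ne^{-L}$, we have $|e_i|\le\sigma/N$ and $|z_i|\le\sigma\sqrt{2L}$ for all $i$. Then $|\tilde z_i|\le\bar\sigma$.

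Fix $(w,w',\tau)$ and write $h=\operatorname{clip}_\tau(f_w-f_{w'})$. Conditionally on the features, Chernoff's bound with parameter $\pm1/(4\sigma^2)$ gives
$$\Big|\sum_ih_iz_i\Big|\le\frac18\sum_ih_i^2+4\sigma^2\Lambda,$$
except with probability $2e^{-\Lambda}$. In addition, $|\sum_ih_ie_i|\le\frac18\sum_ih_i^2+2\sum_ie_i^2$. Finally, $Y=h(x)^2/\tau^2$ lies in $[0,1]$, so $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$.

A second Chernoff bound and a union bound now show that, except with further probability $3e^{-L}$, all triples satisfy
$$\Big|\sum_ih_i\tilde z_i\Big|\le\frac14\sum_ih_i^2+6\sigma^2\Lambda,\qquad\sum_ih_i^2\ge\frac N2\|h\|_{L_2}^2-\tau^2\Lambda.\tag{12}$$

*The output has a small score.* The residuals of $w_0$ are not clipped. So for all $w'$ and $\tau$,
$$Z(w_0,w',\tau)=-\sum_ih_i\tilde z_i-\frac12\sum_ih_i^2\le6\sigma^2\Lambda.$$
Thus $S(w_0)=0$. Consequently $S(\hat w)\le2\Lambda/\varepsilon$, except with probability $|\mathcal V|e^{-\Lambda}\le e^{-L}$. The total failure probability is at most $5Ne^{-L}$.

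*A small score implies small risk.* Consider the triple $(\hat w,w_0,\tau)$, where $\tau$ is the smallest element of $\mathcal T$ that is at least $\lambda\|\hat w-w_0\|_H$. Then $\tau\le2\lambda\rho+2\sigma/N$.

Write $\Delta_i=f_{\hat w}(x_i)-f_{w_0}(x_i)$. We have $h_i(\Delta_i-h_i)\ge0$, and clipping is monotone. Hence
$$h_i\operatorname{clip}_{\tau+\bar\sigma}(\Delta_i-\tilde z_i)\ge h_i\operatorname{clip}_{\tau+\bar\sigma}(h_i-\tilde z_i)=h_i(h_i-\tilde z_i).$$
By (12), it follows that
$$Z(\hat w,w_0,\tau)\ge\frac N8\|h\|_{L_2}^2-\frac14\tau^2\Lambda-6\sigma^2\Lambda.$$
Comparing this with the bound on $S(\hat w)$ gives
$$\frac N8\|h\|_{L_2}^2\le12\sigma^2\Lambda+\frac14\tau^2\Lambda+\frac{6\tau(\tau+\bar\sigma)\Lambda}\varepsilon.\tag{13}$$

We have $h=f_{\hat w}-f_{w_0}$ wherever $|x^\top(\hat w-w_0)|\le\tau$. By Cauchy–Schwarz and (1), the remaining region contributes at most $C\kappa B^2e^{-L/2}\le C\sigma^2/N^2$ to $\|f_{\hat w}-f_{w_0}\|_{L_2}^2$. Therefore
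$$\mathcal R(\hat w)\le2\|h\|_{L_2}^2+C\sigma^2/N^2.$$
Substituting the bounds on $\tau$ and $\Lambda$ into (13) finishes the proof. ∎

**Proof of Theorem 5.** Both errors are at most $4\kappa B^2$. By (1), the failure event of Lemma 6 contributes at most $C\sigma^2/N$ to their expectations.

Outside that event, let $X=\max\{\sigma^2d/N,\ r\sigma\rho,\ r\rho^2\}$. Lemmas 6 and 1(a) give
$$\mathcal R(\hat w)\le AX,\qquad\rho^2\min\{1,\rho/\beta\}\le AX,\qquad A=CL^{3a+1}.$$
The sample size condition ensures $Ar<1$. There are three cases.

- If $X=\sigma^2d/N$, then $\rho^2\le AX+(A\beta X)^{2/3}$.
- If $X=r\sigma\rho$, then $\rho\le A\sigma r+(A\beta\sigma r)^{1/2}$. Hence $X\le A\Psi_\beta(r)$.
- If $X=r\rho^2$, then $\min\{1,\rho/\beta\}\le Ar<1$. Hence $\rho\le A\beta r$ and $X\le A^2\beta^2r^3$.

This proves (2) and (3).

For (4), if $\rho\ge64\alpha B$, repeat the argument using Lemma 1(b). Otherwise, substitute $\rho<64\alpha B$ into Lemma 6. ∎

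## D Lower Bound

We use the following weighted Markov–Bernstein inequality (Freud, 1977; Levin and Lubinsky, 1987; Nevai and Totik, 1986; surveyed by Lubinsky, 2007). Let $W(t)=e^{-|t|^{1/a}}$. Every real polynomial $P$ of degree at most $k$ satisfies
$$\sup_{\mathbb R}|P'W|\le C\omega_k\sup_{\mathbb R}|PW|,\tag{14}$$
where $C$ depends only on $a$. The use of duality to match moments follows Lepski et al. (1999).

**Proof of Lemma 7.** (a) For an odd polynomial $P$ of degree at most $k$ and $\gamma\le1/2$, (14) gives
$$|P(\gamma)|\le\gamma\max_{[0,\gamma]}|P'|\le C\gamma\omega_k\sup_{\mathbb R}|PW|.$$
Thus $PW\mapsto P(\gamma)$ is a bounded linear functional on a subspace of $C_0(\mathbb R)$. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure $\vartheta$ of total variation at most $C\gamma\omega_k$.

Reflect the negative part of $\vartheta$ through the origin, add it to the positive part, and multiply the sum by $W$. Since $PW$ is odd, the resulting positive measure $\nu$ satisfies
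$$\int P\,d\nu=P(\gamma),\qquad\int e^{|t|^{1/a}}d\nu\le C\gamma\omega_k.$$

Take $\gamma=cp/\omega_k$, with $c$ small enough that the second integral is at most $p/2$ and $\int t^2d\nu\le1/4$. Writing $\delta_t$ for the point mass at $t$, set
$$\mu=(1-p)(\delta_{-\gamma}+\nu)+\big(p-(1-p)\nu(\mathbb R)\big)\delta_0.$$
This probability measure satisfies (5), and its odd moments vanish up to order $k$.

In particular $\bar t=0$, so the second branch is symmetric. On the first branch, a monomial of odd degree at most $k$ has odd degree in either $t$ or $x'$. By independence, its mean is zero. So the design is $k$-symmetric.

If $a>1$, the constant in (14) does not depend on $k$. The same argument then applies to the space of all odd polynomials.

(b) Take $\mu=(1-p)\delta_{-\gamma}+p\delta_0$ with $\gamma=\alpha/7$. Then $|\bar t|\le\gamma$ and $|\mathbb Et^3|\le\gamma^3+3\gamma$. For a unit vector $u=(u_1,u')$,
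$$|\mathbb E(u^\top x)^3|=\big|u_1^3\,\mathbb Et^3+3u_1\|u'\|_2^2\,\bar t\big|\le7\gamma=\alpha.\qquad∎$$

**Proof of Lemma 8.** Write $d'=d-1$ and $w_v=(B/2,v)$.

*Reduction to estimation.* With probability at least $p/4$, the first branch is chosen and $t=0$. On this event $x'$ is symmetric with covariance $2I$, so Remark 1 gives
$$\|f_{w_v}-f_{w_{v'}}\|_{L_2}^2\ge\frac p8\|v-v'\|_2^2.$$
Given $\hat f$, choose $\hat v$ in the ball of radius $\rho$ to minimize $\|\hat f-f_{w_{\hat v}}\|_{L_2}$. This is post-processing, and the triangle inequality gives $\mathcal R(\hat f)\ge p\|\hat v-v\|_2^2/32$. Given $\hat w$, project its last $d'$ coordinates onto the same ball.

It therefore suffices to show that $\sup_v\mathbb E\|\hat v-v\|_2^2\ge c\rho^2$ for every private $\hat v$ with $\|\hat v\|_2\le\rho$.

*Few samples are informative.* Let $A_v=\{x'\ne0,\ x^\top w_v>0\}$. We claim that for every unit vector $u$,
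$$\mathbb E\big[|u^\top x'|^j\mathbf 1_{A_v}\big]\le Cp\qquad(j=0,1,2).\tag{15}$$
This is immediate if $p=1$. Otherwise, $A_v$ lies in the first branch, and it requires either $t\ne-\gamma$ or $v^\top x'>B\gamma/2$. Given the branch, the first event has probability at most $p$ and is independent of $x'$. The second has probability at most $\exp(-B^2\gamma^2/(16\rho^2))\le p^2$. Applying Cauchy–Schwarz to the second event proves (15).

*Cases 1 and 2.* We follow the van Trees argument and the tracing attack of Cai et al. (2021), with the ReLU attack statistic of Ding et al. (2025).

Let $b=\rho/\sqrt{d'}$. Draw the coordinates of $v$ independently from the density $b^{-1}\cos^2(\pi t/(2b))$ on $[-b,b]$. The joint density $\varphi$ satisfies $\mathbb E\|\nabla\log\varphi(v)\|_2^2=\pi^2d'^2/\rho^2$. Define the score and the attack statistic of record $i$ by
$$s_i=\sigma^{-2}z_ix_i'\mathbf 1_{A_v}(x_i),\qquad T_i=\langle\hat v-v,s_i\rangle.$$

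For fixed data, the product of the prior and the likelihood is Lipschitz in $v$ and vanishes on the boundary of the cube. Integrating by parts in each coordinate, and then applying Cauchy–Schwarz, gives
$$d'=\sum_i\mathbb ET_i+\mathbb E\langle\hat v-v,\nabla\log\varphi(v)\rangle\le\sum_i\mathbb ET_i+\frac{\pi d'}\rho\big(\mathbb E\|\hat v-v\|_2^2\big)^{1/2}.$$
So it is enough to prove $\sum_i\mathbb ET_i\le d'/2$.

In case 1, the scores are independent and centered given $v$. By (15),
$$\sum_i\mathbb ET_i\le2\rho\big(N\,\mathbb E\|s_1\|_2^2\big)^{1/2}\le C\rho\sqrt{Npd}/\sigma\le d'/2.$$

In case 2, define $T_i'$ like $T_i$, but compute $\hat v$ after replacing record $i$ by an independent copy. Given $v$, this estimate is independent of $s_i$. Hence $\mathbb ET_i'=0$, and (15) gives $\mathbb E|T_i'|\le Cp\rho/\sigma$.

Condition on $v$ and on both datasets. Both statistics are then bounded in absolute value by $2\rho\|s_i\|_2$. Applying the DP inequality to their positive and negative parts and averaging, we obtain
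$$\mathbb ET_i\le\mathbb ET_i'+(e^\varepsilon-1)\mathbb E|T_i'|+4\delta\rho\,\mathbb E\|s_i\|_2\le\frac{Cp\rho}\sigma\big(\varepsilon+\delta\sqrt d\big).$$
Here $\mathbb E\|s_i\|_2\le Cp\sqrt d/\sigma$ follows from (15) with $j=0,2$ and Cauchy–Schwarz. Since $\delta\le1/N\le\varepsilon/d$, we conclude that
$$\sum_i\mathbb ET_i\le CNp\varepsilon\rho/\sigma\le d'/2.$$

*Case 3.* We use a packing argument (Hardt and Talwar, 2010). The ball of radius $\rho$ contains at least $8^{d'}$ points with pairwise distances greater than $\rho/8$. For these points, the events $E_v=\{\|\hat v-v\|_2\le\rho/16\}$ are disjoint. Suppose that $\mathbb P_v(E_v)\ge1/2$ for all of them.

Couple the data under $v$ and under $0$ by using the same features and noise. Record $i$ can differ only if $x_i\in A_v\cup A_0$. By (15) and Markov's inequality, at most $CNp$ records differ, with probability at least $3/4$. Group privacy then gives $\mathbb P_0(E_v)\ge\frac14e^{-CNp\varepsilon}$.

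Summing over $v$ yields $8^{d'}\le4e^{Cc_1d}$, which is false for small $c_1$. So some $v$ has $\mathbb E\|\hat v-v\|_2^2\ge\rho^2/512$. ∎

**Proof of Theorem 9.** It suffices to obtain each term of $U$, capped at $B^2$, separately.

First take $p=1$ and $\mu=\delta_0$, which gives a symmetric design. Cases 1 and 2 of Lemma 8 bound both errors from below by
$$c\min\{B^2,\ \sigma^2d/N+\sigma^2r^2\}.\tag{16}$$

Next put $\beta=B/\omega_k$, which agrees with the earlier definition unless $a=1$. Use the design of Lemma 7(a), with $\rho=cp\beta/\sqrt L$ and the following choices of $p$.

| Choice of $p$ | Case of Lemma 8 | Order of $L\rho^2$ | Order of $Lp\rho^2$ |
|---|---|---|---|
| $(\sigma^2d/(N\beta^2))^{1/3}$ | 1 | $(\beta\sigma^2d/N)^{2/3}$ | $\sigma^2d/N$ |
| $(\sigma r/\beta)^{1/2}$ | 2 | $\beta\sigma r$ | $\beta^{1/2}(\sigma r)^{3/2}$ |
| $c_1r$ | 3 | $\beta^2r^2$ | $\beta^2r^3$ |

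Whenever the listed $p$ is at most $1$, it satisfies $\log(e/p)\le CL$, so Lemma 8 applies for small enough $c$. If $p>1$ in one of the first two rows, the entries of that row are at most $\sigma^2d/N+\sigma^2r^2$ and are covered by (16). This proves the lower bounds for (2) and (3).

For (4), note that $3$-symmetric designs have skewness zero. The preceding argument therefore supplies $\sigma^2d/N+\Psi_B(r)$. For $\alpha>0$, use Lemma 7(b) with $\rho=c\alpha B/\sqrt L$.

- If $\sigma r\le\alpha B$, take $p=\sigma r/(\alpha B)$. Case 2 gives risk at least $c\alpha B\sigma r/L$.
- If $\sigma r>\alpha B$, then $\alpha B\sigma r\le\sigma^2r^2$, which is covered by (16).
- Taking $p=c_1r$, case 3 gives risk at least $c\alpha^2B^2r/L$.

Only case 3 requires $\delta=0$, and it was used only for the terms that do not contain $\sigma$. ∎
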